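\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{mainresult}{Main result}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\supp}{supp}

\title{Guaranteed territory and necessary randomization\\
for competing random walks on finite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the first-passage location game, two players each release an independent
random walk from a vertex of their choice, and a player is paid the expected
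number of vertices that her walk reaches first. We prove that every connected
\(n\)-vertex graph has a starting vertex that secures more than \(n/8\) against
every reply. The bound holds even on average over a uniformly random start
that is revealed to the opponent. It extends to all finite irreducible
reversible chains, whereas no positive fraction can be guaranteed on directed
graphs or in the deterministic Voronoi game. The proof rests on a sharp
inequality for the order in which a reversible walk discovers its states, for
which the path is extremal at every size. We also determine, up to a constant
factor, how much randomization the game can require. On every finite connected
graph, fewer than \(1/\varepsilon\) starting vertices suffice for a mixed
strategy that comes within \(\varepsilon n\) of the value \(n/2\), and some
graphs require at least \(1/(6\varepsilon)\). The best earlier upper bound,
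obtained for general elections, has order \(\varepsilon^{-2}\). On our examples
no single vertex secures more than \((1/3+o(1))n\). The optimal constant for
pure starts therefore lies between \(1/8\) and \(1/3\); we do not determine it.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Suppose that two explorers move at random through a network and that each site
belongs to the one who finds it first. If the explorers may choose where to
begin, they are playing a location game. This game was introduced by
Si~\cite{si}, who solved it on paths, on the Brownian interval, and on cliques
with pendant leaves. On a path the center is optimal. On some other graphs,
including a six-vertex tree, every pure start can be beaten.

The game is symmetric, so a suitable lottery over starting vertices always
secures half of the graph in expectation. Two questions then arise on a general
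graph. How much can a player keep if she must commit to one vertex and let her
opponent answer it? And over how many vertices must she randomize in order to
keep nearly half? The solved examples give little indication. Si's \(3k\)-vertex
graphs force exact optimal strategies to use \(k\) vertices, but a single vertex
falls short of optimality there by a fraction of only about \(1/(6k^2)\). The
general theory of location games allows the opposite extreme, in which the
second player takes almost everything.

We answer both questions, for the worst finite connected graph, up to absolute
constant factors. A committed player can always keep an eighth of the graph,
and she can sometimes be held to about a third. With \(k\) starting vertices her
worst-case shortfall from one half has order exactly \(1/k\).

The two positive results have different causes. The bound of order \(1/k\) uses
only the Markov property: a walk can be moved forward to its first visit to a
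small random set, at the price of the few sites that it would have found on
the way. For \(k=1\) this gives no positive fraction, and on a directed cycle
none is available. The guarantee for a single start comes from reversibility,
which constrains the order in which any three sites are discovered.

\subsection*{Related work and points of comparison}

Coloring a graph by the first of two independent walkers goes back to Gomes
J\'unior, Lucena, da Silva, and Hilhorst~\cite{gomes}. Miller~\cite{miller}
studied the fluctuations of the painted sets, and recent work on competing
ranges includes that of Plaud, Krapivsky, Redner, and B\'enichou~\cite{plaud}
and of Baccara~\cite{baccara}. In these papers the starts are prescribed. The
strategic model and the notation \(q_z\), \(U\) used below are those of
Si~\cite{si}, which is the closest earlier work. That paper asserts no lower
bound on the support of approximately optimal strategies, and it does not
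study pure guarantees on general graphs.

In the Voronoi game on a graph~\cite{durr}, each site goes to the nearer
player. Gerbner, M\'esz\'aros, P\'alv\"olgyi, Pokrovskiy, and
Rote~\cite{gerbner} asked whether the first player can always control a
positive fraction of the vertices. They proved that she cannot, for any fixed
number of rounds. Our first result gives the opposite answer when distances are
replaced by independent hitting times. The passage from one round to many
rounds in Corollary~\ref{cor:rounds} is their strategy-stealing argument.

Si also observed that the optimal strategies of the game are the maximal
lotteries, in the sense of Fishburn~\cite{fishburn}, of an election built from
hitting times. General results on elections therefore apply. Charikar,
Ramakrishnan, and Wang~\cite{crw} proved that every election has an
\(\varepsilon\)-approximate maximal lottery on
\((1+o(1))\pi/(8\varepsilon^2)\) candidates. This removes the logarithmic
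dependence on the number of strategies from Alth\"ofer's bound for matrix
games~\cite{althofer}; see also Bourneuf, Charbit, and
Thomass\'e~\cite{bourneuf}. The authors of~\cite{crw} give a lower bound of
order \(1/\varepsilon\) for general elections and conjecture that
\(\varepsilon^{-2}\) is the true order there. Their examples are not derived
from random walks, and their upper bound does not give a guarantee for a single
candidate. For the elections that come from graphs, we lower the upper bound to
\(1/\varepsilon\) and show that this order is attained.

Our main probabilistic estimate concerns the order of first visits, a subject
studied for the last new vertex by Lov\'asz and Winkler~\cite{lw}. Its
three-point input is a consequence of the classical reduction of an electrical
network to three terminals~\cite{ds}. It is similar in spirit to the cyclic
identity for hitting times of Coppersmith, Tetali, and Winkler~\cite{ctw}. The
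step from three points to all points is a weighted form of the usual induction
for Mantel's theorem~\cite{mantel}. Choosing targets at random, independently
of the trajectory, is a device familiar from the cover-time bounds of
Matthews~\cite{matthews}. These tools are standard. To our knowledge the
resulting discovery inequality and the conclusions about the game are new.

\subsection*{Main results}

Let \(G\) be a finite connected graph with \(n\geq2\) vertices. Write \(U(a,b)\)
for the expected number of vertices won by a walk from \(a\) against an
independent walk from \(b\), and let
\[
g(a)=\min_b U(a,b)
\]
be the \emph{guarantee} of the start \(a\).

\begin{mainresult}[Universal pure guarantee]
On every such graph,
\[
\max_a g(a)\ \geq\ \frac1n\sum_a g(a)\ \geq\ \frac{n+6}{8}.
\]
More generally, the average guarantee over any \(s\) vertices is at least
\((s+6)/8\). The same bounds hold for every irreducible reversible
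continuous-time chain on \(n\) states (Theorem~\ref{thm:pure}).
\end{mainresult}

\begin{mainresult}[Sharp discovery inequality]
Let \(\sigma(a)\) be the expected number of vertices that are still unvisited
when a single walk first reaches \(a\), minimized over the start of that walk.
For every connected \(n\)-vertex graph, and for every irreducible reversible
chain on \(n\) states,
\[
\sum_a\sigma(a)\geq\left\lfloor\frac{(n-1)^2}{4}\right\rfloor,
\]
with equality for the path. In particular, there is a vertex before which the
walk visits fewer than \(3n/4\) vertices in expectation, wherever it starts. The
constant \(3/4\) is optimal (Theorem~\ref{thm:discovery} and
Proposition~\ref{prop:two-cliques}).
\end{mainresult}

\begin{mainresult}[Sharp order of approximate support]
For \(0<\varepsilon<1/2\), let \(k(\varepsilon)\) be the least integer \(k\) such
that every finite connected graph has a mixed strategy on at most \(k\) vertices
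that secures \((1/2-\varepsilon)n\). Then
\[
\frac1{6\varepsilon}\leq k(\varepsilon)<\frac1\varepsilon.
\]
The upper bound holds for all finite irreducible chains, reversible or not
(Theorem~\ref{thm:sparse} and Corollary~\ref{cor:order}).
\end{mainresult}

\begin{mainresult}[Macroscopic advantage of the second player]
For every \(\eta>0\) there are arbitrarily large connected simple graphs with
\[
\max_a g(a)\leq\left(\frac13+\eta\right)n,
\qquad
\frac1n\sum_a g(a)\leq\left(\frac16+\eta\right)n
\]
(Theorem~\ref{thm:example}).
\end{mainresult}

\medskip\noindent\textbf{Supporting results.}
For reversible chains the constant \(1/8\) persists when the sites have
arbitrary nonnegative values. If the players alternately place the same number
of walkers, the first player secures more than \(n/16\), whatever that number
is. Finally, on any finite irreducible chain, solving the game restricted to
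\(k\) uniformly random starts gives a strategy whose expected shortfall in the
full game is at most \(n(\log k+\sqrt2)/k\).

\subsection*{Proof architecture and limits of the results}

All of the positive results use the comparison in Section~\ref{sec:comparison},
which moves a walker forward to a set at a controlled cost. The rest of the
argument has three parts.

\noindent\textbf{Pure starts.}
A player at \(a\) wins, in expectation, at least half of the sites that her
opponent discovers after \(a\). Section~\ref{sec:discovery} encodes such sites
as weights on a complete graph, shows that every triangle has two edges of
total weight at least one, and applies a Mantel-type count.
Section~\ref{sec:pure} draws the strategic conclusions.

\noindent\textbf{Small supports.}
Section~\ref{sec:sparse} replaces an optimal strategy by its hitting
distribution on a random set. The cost does not depend on the opponent's reply,
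so no union bound or concentration estimate is needed.

\noindent\textbf{Lower bounds on randomization.}
Section~\ref{sec:example} constructs a caterpillar that drains into a clique.
Its payoffs are bounded by those of an explicit game on \([0,1]\), in which we
estimate the loss of every strategy with \(k\) atoms.

No proof uses computer assistance. The discovery inequality is exact and the
order of \(k(\varepsilon)\) is sharp, but the constants in the game are not
determined. The best universal fraction lies in \([1/8,1/3]\) for the best pure
start, and in \([1/8,1/6]\) for a revealed uniform start.

\section{Model, guarantees, and approximate optimality}\label{sec:model}

Throughout, a \emph{chain} is an irreducible continuous-time Markov chain \(X\)
on a finite set \(V\) with \(n=|V|\geq2\). If its jump rates are \(Q(x,y)\) and its
stationary law is \(\pi\), it is \emph{reversible} when
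\(\pi(x)Q(x,y)=\pi(y)Q(y,x)\) for all \(x\neq y\). The chain of a connected graph
is the constant-speed walk of~\cite{si}, for which \(Q(x,y)=1/\deg(x)\) whenever
\(x\sim y\). It is reversible.

We write \(\Prob_a\) and \(\E_a\) for the chain started at \(a\), and
\[
\tau_S=\inf\{t\geq0:X_t\in S\},
\qquad
\tau_z=\tau_{\{z\}}.
\]
Let \(\tau_z^{(a)}\) and \(\tau_z^{(b)}\) be the hitting times of \(z\) by
independent copies started at \(a\) and \(b\). The case \(a=b\) is allowed. Set
\begin{equation}\label{eq:payoff}
q_z(a,b)=\Prob\bigl(\tau_z^{(a)}<\tau_z^{(b)}\bigr)
+\frac12\Prob\bigl(\tau_z^{(a)}=\tau_z^{(b)}\bigr),
\qquad
U(a,b)=\sum_{z\in V}q_z(a,b).
\end{equation}
Then
\begin{equation}\label{eq:skew}
q_z(a,b)+q_z(b,a)=1,
\qquad
q_z(a,a)=\frac12,
\qquad
U(a,b)+U(b,a)=n.
\end{equation}

A \emph{strategy} is a probability measure on \(V\), and \(U\) is extended
bilinearly to strategies. The guarantee of a strategy \(\mu\) is
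\begin{equation}\label{eq:guarantee}
g(\mu)=\min_{b\in V}U(\mu,b),
\qquad
g(a)=g(\delta_a).
\end{equation}
By the minimax theorem and \eqref{eq:skew}, \(\max_\mu g(\mu)=n/2\). We call
\(\mu\) \emph{optimal} if \(g(\mu)=n/2\), and \emph{\(\varepsilon\)-optimal} if
\(g(\mu)\geq(1/2-\varepsilon)n\).

The quantities \(g(\mu)\) and \(\sum_a\mu(a)g(a)\) describe different situations.
In the first, the opponent knows only the law of the start. In the second, he
sees the sampled start before he replies.

\section{First-passage comparison at an intermediate set}
\label{sec:comparison}

For a nonempty set \(S\subseteq V\), define
\begin{equation}\label{eq:psi}
H_S(a,y)=\Prob_a(X_{\tau_S}=y),
\qquad
\psi_S(a)=\sum_{z\in V}\Prob_a(\tau_z<\tau_S).
\end{equation}
Thus \(H_S(a,\cdot)\) is the hitting distribution on \(S\), and \(\psi_S(a)\) is
the expected number of sites discovered before \(S\) is reached.

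\begin{lemma}[Advancing a walker]\label{lem:advance}
For every chain, every nonempty \(S\subseteq V\), and all \(a,b,z\in V\),
\begin{equation}\label{eq:advance-z}
q_z(a,b)\leq\Prob_a(\tau_z<\tau_S)
+\sum_{y\in S}\Prob_a(\tau_S\leq\tau_z,\ X_{\tau_S}=y)\,q_z(y,b).
\end{equation}
Consequently
\begin{equation}\label{eq:advance}
U(a,b)\leq\psi_S(a)+\sum_{y\in S}H_S(a,y)\,U(y,b)
\end{equation}
and
\begin{equation}\label{eq:half}
q_z(a,b)\geq\frac12\,\Prob_b(\tau_a\leq\tau_z).
\end{equation}
\end{lemma}

\begin{proof}
The function \(f(t)=\Prob_b(\tau_z>t)+\frac12\Prob_b(\tau_z=t)\) is nonincreasing
and takes values in \([0,1]\). By independence, \(q_z(y,b)=\E_y f(\tau_z)\) for
every \(y\). On \(\{\tau_z<\tau_S\}\) use \(f(\tau_z)\leq1\). On
\(\{\tau_S\leq\tau_z\}\) use \(f(\tau_z)\leq f(\tau_z-\tau_S)\) and the strong
Markov property at \(\tau_S\). This proves \eqref{eq:advance-z}. Dropping the
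condition \(\tau_S\leq\tau_z\) and summing over \(z\) gives \eqref{eq:advance}.

Now apply \eqref{eq:advance-z} to the walker from \(b\), with \(S=\{a\}\). Since
\(q_z(a,a)=1/2\), we obtain
\(q_z(b,a)\leq1-\frac12\Prob_b(\tau_a\leq\tau_z)\). By \eqref{eq:skew}, this is
\eqref{eq:half}.
\end{proof}

Define the \emph{shadow} of a state \(a\) by
\begin{equation}\label{eq:shadow}
\sigma(a)=\min_{b\in V}\sum_{z\neq a}\Prob_b(\tau_a<\tau_z).
\end{equation}
It depends only on the order in which one walk visits the states.

\begin{corollary}[Guarantee from the shadow]\label{cor:shadow}
For every chain and every \(a\in V\),
\begin{equation}\label{eq:g-sigma}
g(a)\geq1+\frac{\sigma(a)}2.
\end{equation}
\end{corollary}

\begin{proof}
If \(b\neq a\), then \(q_a(a,b)=1\), and by \eqref{eq:half} the other targets
contribute at least \(\sigma(a)/2\) to \(U(a,b)\). For the reply \(b=a\), note that
\(\sigma(a)\leq n-2\), because a start \(b\neq a\) in \eqref{eq:shadow} makes the
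term \(z=b\) vanish. Hence \(U(a,a)=n/2\geq1+\sigma(a)/2\).
\end{proof}

\section{Three-point reversibility and the sharp discovery inequality}
\label{sec:discovery}

For a fixed start \(b\), the sums in \eqref{eq:shadow} have average exactly
\((n-1)/2\) over \(a\). The difficulty is that the minimizing start depends on
\(a\). We therefore fix an arbitrary map \(\beta:V\to V\) and give each pair of
distinct states the weight
\begin{equation}\label{eq:omega}
\omega(x,y)=\Prob_{\beta(x)}(\tau_x<\tau_y)+\Prob_{\beta(y)}(\tau_y<\tau_x).
\end{equation}
A single weight can vanish, for example when \(\beta(x)=y\) and \(\beta(y)=x\).
Reversibility prevents the three weights of a triangle from being small
together.

\subsection{Three-point inequality}

\begin{lemma}[Two heavy edges in every triangle]\label{lem:triangle}
Let the chain be reversible. For every \(\beta\) and all distinct \(x,y,z\in V\),
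the two largest of \(\omega(x,y)\), \(\omega(x,z)\), \(\omega(y,z)\) have sum at
least one.
\end{lemma}

\begin{proof}
Let \(T=\{x,y,z\}\). The jump chain is reversible with respect to
\(\gamma(u)=\pi(u)\sum_{v\neq u}Q(u,v)\). For distinct \(u,v\in T\), let \(c_{uv}\)
be \(\gamma(u)\) times the probability that the jump chain from \(u\) is at \(v\)
when it first visits \(T\) at a positive step. Reversing each path from \(u\) to
\(v\) whose interior avoids \(T\) shows that \(c_{uv}=c_{vu}\).

By irreducibility, the two numbers \(c_{uv}\) that involve a given \(u\in T\)
cannot both vanish. Hence at most one of \(c_{xy},c_{xz},c_{yz}\) is zero.
Summing over the number of returns to \(y\) gives
\begin{equation}\label{eq:trace}
\Prob_y(\tau_x<\tau_z)=\frac{c_{xy}}{c_{xy}+c_{yz}},
\end{equation}
and the same formula holds after any permutation of \(x,y,z\). Put
\[
\lambda_x=c_{xy}c_{xz},
\qquad
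\lambda_y=c_{xy}c_{yz},
\qquad
\lambda_z=c_{xz}c_{yz}.
\]
These numbers are nonnegative and their sum is positive. Since
\(\lambda_x+\lambda_z=c_{xz}(c_{xy}+c_{yz})\), equation \eqref{eq:trace} and its
counterpart with \(y\) and \(z\) exchanged give
\begin{equation}\label{eq:balance}
(\lambda_x+\lambda_z)\,\Prob_y(\tau_x<\tau_z)
=\lambda_x
=(\lambda_x+\lambda_y)\,\Prob_z(\tau_x<\tau_y).
\end{equation}

Consider
\[
F_x(b)=(\lambda_x+\lambda_y)\,\Prob_b(\tau_x<\tau_y)
+(\lambda_x+\lambda_z)\,\Prob_b(\tau_x<\tau_z).
\]
By \eqref{eq:balance}, \(F_x(y)=F_x(z)=\lambda_x\), and clearly
\(F_x(x)\geq\lambda_x\). The strong Markov property gives
\(F_x(b)=\E_bF_x(X_{\tau_T})\). Therefore
\begin{equation}\label{eq:Fx}
F_x(b)\geq\lambda_x
\qquad\text{for every }b\in V.
\end{equation}

Define \(F_y\) and \(F_z\) in the same way. Add the three inequalities
\eqref{eq:Fx} for \(F_x(\beta(x))\), \(F_y(\beta(y))\), and \(F_z(\beta(z))\). Each
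pair \(\{u,v\}\subset T\) contributes \((\lambda_u+\lambda_v)\omega(u,v)\) to the
left side. Collecting the coefficient of each \(\lambda_u\), we find
\begin{equation}\label{eq:average}
\sum_{u\in T}\lambda_u\sum_{v\in T\setminus\{u\}}\omega(u,v)
\geq\sum_{u\in T}\lambda_u.
\end{equation}
Thus the two weights incident to some \(u\in T\) have sum at least one.
\end{proof}

\subsection{Weighted Mantel count}

\begin{lemma}[Weighted Mantel count]\label{lem:mantel}
Give the edges of the complete graph on \(s\geq1\) points nonnegative weights.
Suppose that in every triangle the two largest weights have sum at least one.
Then the total weight is at least \(\lfloor(s-1)^2/4\rfloor\).
\end{lemma}

\begin{proof}
The bound is zero for \(s\leq2\). For \(s\geq3\), choose an edge \(xy\) of minimum
weight. For each other point \(z\), the edges \(xz\) and \(yz\) carry the two
largest weights of the triangle \(xyz\). The edges that meet \(\{x,y\}\) therefore
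have total weight at least \(s-2\). Delete \(x\) and \(y\) and use induction,
together with
\[
\left\lfloor\frac{(s-3)^2}4\right\rfloor+s-2
=\left\lfloor\frac{(s-1)^2}4\right\rfloor.\qedhere
\]
\end{proof}

\subsection{The discovery theorem and its extremal graphs}

\begin{theorem}[Sharp discovery inequality]\label{thm:discovery}
For every reversible chain and every set \(S\subseteq V\) of size \(s\geq1\),
\begin{equation}\label{eq:discovery}
\sum_{a\in S}\ \min_{b\in V}\sum_{z\in S\setminus\{a\}}\Prob_b(\tau_a<\tau_z)
\geq\left\lfloor\frac{(s-1)^2}4\right\rfloor.
\end{equation}
In particular, \(\sum_{a\in V}\sigma(a)\geq\lfloor(n-1)^2/4\rfloor\), with
equality for the \(n\)-vertex path. Moreover, some state \(a\) satisfies
\begin{equation}\label{eq:three-quarters}
\max_{b\in V}\ \E_b\bigl|\{z:\tau_z<\tau_a\}\bigr|\leq\frac{3n-2}4.
\end{equation}
\end{theorem}

\begin{proof}
For \(a\in S\), let \(\beta(a)\) attain the minimum in \eqref{eq:discovery}, and
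define \(\beta\) arbitrarily elsewhere. The left side of \eqref{eq:discovery} is
then the sum of the weights \eqref{eq:omega} over the unordered pairs in \(S\).
Lemmas~\ref{lem:triangle} and~\ref{lem:mantel} give the inequality.

With \(S=V\), the bound \(\lfloor(n-1)^2/4\rfloor\geq n(n-2)/4\) yields a state
with \(\sigma(a)\geq(n-2)/4\). The left side of \eqref{eq:three-quarters} equals
\(n-1-\sigma(a)\), so \eqref{eq:three-quarters} follows.

On the path \(\{0,\ldots,n-1\}\), starting at the two endpoints shows that
\(\sigma(a)\leq\min\{a,n-1-a\}\). These upper bounds sum to
\(\lfloor(n-1)^2/4\rfloor\), which proves equality.
\end{proof}

The center of a path has shadow close to \(n/2\), so the path does not show that
\eqref{eq:three-quarters} is sharp. A different graph does.

\begin{proposition}[Optimality of the constant \(3/4\)]\label{prop:two-cliques}
Join two disjoint cliques of order \(N\geq2\) by a matching with
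\(M=\lfloor\sqrt N\rfloor\) edges. On this graph, with \(n=2N\),
\[
\max_a\sigma(a)\leq\frac n4+O(\sqrt n).
\]
\end{proposition}

\begin{proof}
Start the jump chain in one clique and fix a vertex \(z\) of that clique. Stop
when the chain hits \(z\) or crosses the matching. Each step hits \(z\) with
probability at least \(1/N\), so the expected number of steps is at most \(N\).
Each step lands on a matched vertex of this clique with probability at most
\(M/(N-1)\). Hence the expected number of steps taken from matched vertices is
at most \(1+2M\). Each of those steps crosses with probability \(1/N\). The
probability of crossing before hitting \(z\) is therefore at most
\[
\rho=\frac{1+2M}N.
\]

Given \(a\), let \(b\) be an unmatched vertex of the other clique. For \(z\) in the
clique of \(b\), we have \(\Prob_b(\tau_a<\tau_z)\leq\rho\). Now let \(z\neq a\) lie
in the clique of \(a\). A first entrance to \(\{a,z\}\) along a clique edge is as
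likely to occur at \(z\) as at \(a\). A first entrance at \(a\) along a matching
edge requires one of two events. Either the first crossing ends at \(a\), which
by symmetry has probability at most \(1/M\), or the walk crosses back after its
first crossing and before it hits \(z\). Thus
\(\Prob_b(\tau_a<\tau_z)\leq1/2+1/M+\rho\). Summing over \(z\) gives
\(\sigma(a)\leq N/2+N/M+2N\rho\).
\end{proof}

\section{Universal pure guarantees and the role of reversibility}
\label{sec:pure}

\begin{theorem}[Universal pure guarantee]\label{thm:pure}
For every reversible chain, and in particular for every finite connected graph
with at least two vertices, every set \(S\subseteq V\) of size \(s\geq1\) satisfies
\begin{equation}\label{eq:pure}
\frac1s\sum_{a\in S}g(a)\geq\frac{s+6}8.
\end{equation}
Hence some start secures at least \((n+6)/8\) against every reply. For every
\(\delta>0\), fewer than \(8\delta n\) starts have guarantee at most \(\delta n\).
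\end{theorem}

\begin{proof}
The term indexed by \(a\) in \eqref{eq:discovery} is at most \(\sigma(a)\). By
\eqref{eq:g-sigma} and Theorem~\ref{thm:discovery},
\[
\frac1s\sum_{a\in S}g(a)
\geq1+\frac1{2s}\left\lfloor\frac{(s-1)^2}4\right\rfloor
\geq1+\frac{s-2}8.
\]
For the remaining assertions take \(S=V\), and then
\(S=\{a:g(a)\leq\delta n\}\) if this set is nonempty.
\end{proof}

\begin{corollary}[Arbitrary site values]\label{cor:values}
For every reversible chain and every probability measure \(\nu\) on \(V\),
\begin{equation}\label{eq:values}
\sum_{a\in V}\nu(a)\,\min_{b\in V}\sum_{z\in V}\nu(z)\,q_z(a,b)\geq\frac18.
\end{equation}
\end{corollary}

\begin{proof}
Let \(\beta(a)\) attain the minimum. Take a list \(x_1,\ldots,x_s\) of states,
with repetitions allowed. Give the pair of indices \(\{i,j\}\) the weight
\(\omega(x_i,x_j)\) if \(x_i\neq x_j\), and weight one otherwise. A triangle with a
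repeated state contains an edge of weight one, and Lemma~\ref{lem:triangle}
covers all other triangles. By \eqref{eq:half}, the sum
\(q_{x_j}(x_i,\beta(x_i))+q_{x_i}(x_j,\beta(x_j))\) is at least half the weight
of \(\{i,j\}\). Lemma~\ref{lem:mantel} therefore gives
\[
\frac1{s^2}\sum_{i,j=1}^s q_{x_j}(x_i,\beta(x_i))\geq\frac{s-2}{8s}.
\]
Let \(s\to\infty\) along lists whose empirical measures converge to \(\nu\).
\end{proof}

In the \emph{\(t\)-round game}, the players alternately place walkers until each
has placed \(t\). They see all earlier moves, and they may reuse occupied states.
The \(2t\) walkers then start simultaneously and move independently. Each site
goes to the owner of its first visitor. Ties are broken by independent uniform
labels attached to the walkers, which agrees with \eqref{eq:payoff} when \(t=1\).
With expected territory as the payoff, this is a finite constant-sum game of
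perfect information. Let \(W_t\) be its value to the first player.

\begin{corollary}[Alternating placement]\label{cor:rounds}
For every reversible chain and every \(t\geq1\), we have \(W_t\geq(n+6)/16\).
\end{corollary}

\begin{proof}
We follow the strategy-stealing proof of \cite[Theorem~3]{gerbner}. Fix a
strategy with which the second player secures \(n-W_t\). The first player opens
at a state \(a\) that maximizes \(g\). She then treats her opponent's moves
\(b_1,\ldots,b_t\) as moves of a first player and computes the answers
\(c_1,\ldots,c_t\) of the fixed strategy. She is able to play
\(c_1,\ldots,c_{t-1}\).

Run independent labeled walkers from \(a\), from all the \(b_i\), and from all the
\(c_i\). Suppose that the team \((c_1,\ldots,c_t)\) beats the team
\((b_1,\ldots,b_t)\) at a site \(z\), and that the walker from \(a\) beats the
walker from \(c_t\) at \(z\). Then the team \((a,c_1,\ldots,c_{t-1})\) also wins
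\(z\). The expected number of sites at which the second condition fails is
\(U(c_t,a)\leq n-g(a)\). Hence
\[
W_t\geq(n-W_t)-(n-g(a)),
\]
so \(W_t\geq g(a)/2\). Apply Theorem~\ref{thm:pure}.
\end{proof}

These conclusions require reversibility, even when the stationary law is
uniform.

\begin{proposition}[Failure on the directed cycle]\label{prop:cycle}
For \(n\geq4\), consider the chain on \(\mathbb Z/n\mathbb Z\) that jumps from
\(x\) to \(x+1\) at rate one. Every start satisfies \(g(a)\leq3n^{2/3}+1\).
\end{proposition}

\begin{proof}
Let \(d=\lceil n^{2/3}\rceil\) and \(b=a+d\). For \(z=a+j\) with \(d\leq j<n\), the
difference \(\tau_z^{(a)}-\tau_z^{(b)}\) has mean \(d\) and variance
\(2j-d\leq2n\). Chebyshev's inequality gives \(q_z(a,b)\leq2n/d^2\). Thus
\(U(a,b)\leq d+2n^2/d^2\).
\end{proof}

\section{Approximate optimality on random vertex sets}\label{sec:sparse}

This section does not assume reversibility. For a strategy \(\mu\) and a
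nonempty set \(S\), let \(\mu H_S=\sum_a\mu(a)H_S(a,\cdot)\). This is a strategy
supported in \(S\).

\begin{theorem}[Small supports]\label{thm:sparse}
For every chain, every strategy \(\mu\), and every \(1\leq k\leq n\), there is a
set \(S\) of size \(k\) such that
\begin{equation}\label{eq:sparse}
U(\mu H_S,b)\geq U(\mu,b)-\frac{n-k}{k+1}
\qquad\text{for all }b\in V.
\end{equation}
In particular, some strategy on at most \(k\) states is \(1/(k+1)\)-optimal.
\end{theorem}

\begin{proof}
Averaging \eqref{eq:advance} over \(a\) with law \(\mu\) gives
\begin{equation}\label{eq:sweep-cost}
U(\mu H_S,b)\geq U(\mu,b)-\sum_a\mu(a)\psi_S(a)
\qquad\text{for all }b\in V.
\end{equation}
The last term does not depend on \(b\).

Choose \(S\) uniformly among the \(k\)-subsets of \(V\), independently of the walk.
Condition on the trajectory and list the states in order of discovery. The
positions occupied by \(S\) form a uniform \(k\)-subset of \(\{1,\ldots,n\}\), whose
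least element has mean \((n+1)/(k+1)\). Therefore
\[
\E\,\psi_S(a)=\frac{n+1}{k+1}-1=\frac{n-k}{k+1}
\qquad\text{for every }a.
\]
Some \(S\) makes the last sum in \eqref{eq:sweep-cost} no larger than this
mean. The final assertion follows by taking \(\mu\) optimal.
\end{proof}

The weights in Theorem~\ref{thm:sparse} are computed from a strategy for the
whole game. At the cost of a logarithm, one can use only the payoffs between
the sampled states. Call \(\mu\) \emph{optimal within \(S\)} if
\(\supp\mu\subseteq S\) and \(U(\mu,y)\geq n/2\) for all \(y\in S\). Such a strategy
exists by the minimax theorem for the matrix \((U(x,y))_{x,y\in S}\).

\begin{theorem}[Random subgames]\label{thm:subgame}
For any chain and \(1\leq k\leq n\), let \(S\) be a uniform \(k\)-subset of \(V\), and
put \(\Delta_S=\frac1n\max_b\psi_S(b)\). Every strategy that is optimal within
\(S\) is \(\Delta_S\)-optimal in the full game, and
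\begin{equation}\label{eq:subgame}
\E\,\Delta_S\leq\frac{\log k+\sqrt2}{k}.
\end{equation}
\end{theorem}

\begin{proof}
If \(\mu\) is optimal within \(S\), then \eqref{eq:advance} gives
\[
U(b,\mu)\leq\psi_S(b)+\sum_{y\in S}H_S(b,y)U(y,\mu)\leq n\Delta_S+\frac n2
\]
for every \(b\). This is the first assertion.

For \(t\geq0\), let \(B_t=\{y:\psi_S(y)>tn\}\). This set is disjoint from \(S\).
Run the walk from a maximizer of \(\psi_S\) until it first lies outside \(B_t\).
Before that time it visits at most \(|B_t|\) states. From that time until
\(\tau_S\), it visits at most \(tn\) states in conditional expectation. Hence
\(|B_t|/n\geq(\Delta_S-t)_+\). Integrating over \(t\geq t_0\), where \(t_0\geq0\),
gives
\begin{equation}\label{eq:layer}
\frac12(\Delta_S-t_0)_+^2
\leq\frac1n\sum_{y\in V}\left(\frac{\psi_S(y)}n-t_0\right)_+.
\end{equation}

Fix \(y\), and let \(\xi\) be the fraction of states that the walk from \(y\)
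discovers before \(\tau_S\). Then \(\psi_S(y)/n=\E(\xi\mid S)\). The first \(j\)
discovered states all avoid \(S\) with probability at most \((1-j/n)^k\), so
\(\Prob(\xi>t)\leq e^{-kt}\) for \(t\geq0\). By Jensen's inequality,
\[
\E\left(\frac{\psi_S(y)}n-t_0\right)_+
\leq\E(\xi-t_0)_+\leq\frac{e^{-kt_0}}k.
\]
Take \(t_0=(\log k)/k\). Then \eqref{eq:layer} gives
\(\E(\Delta_S-t_0)_+^2\leq2/k^2\), and the Cauchy--Schwarz inequality proves
\eqref{eq:subgame}.
\end{proof}

The Voronoi game has no analogue of Theorem~\ref{thm:subgame}. A bounded random
sample from a large star usually contains only leaves, and against any leaf the
center takes all vertices but one.

\section{Graph-induced macroscopic randomization}\label{sec:example}

For \(k\geq1\), put
\begin{equation}\label{eq:Pi}
\Pi_k=\bigl(2-2^{-1/k}\bigr)^k.
\end{equation}

\begin{theorem}[Graphs on which few starts do not suffice]\label{thm:example}
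For every \(\eta>0\) there are arbitrarily large connected simple graphs with
the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every \(k\geq1\), every strategy \(\mu\) on at most \(k\) vertices
satisfies
\[
\frac{g(\mu)}n\leq1-\frac1{\Pi_k}+\eta\leq\frac12-\frac1{6k}+\eta.
\]
In particular, \(g(a)\leq(1/3+\eta)n\) for every vertex \(a\).
\item The average of \(g(a)\) over all vertices is at most \((1/6+\eta)n\).
\item For every vertex \(a\) there are vertices \(b,b'\) such that a walker from
\(a\) wins at most \(\eta n\) vertices in expectation against two independent
walkers from \(b\) and \(b'\).
\end{enumerate}
\end{theorem}

Part (iii) shows that Theorem~\ref{thm:pure} does not extend to one walker
facing two. We prove the theorem after estimating the races on the graph and
analyzing the continuous game that they produce.

\subsection{A caterpillar draining into a clique}

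Fix \(m\geq3\). For an integer \(L\geq2\), set
\begin{equation}\label{eq:parameters}
\ell_i=L^{m+1-i}\quad(1\leq i\leq m),
\qquad
N=L^{4m},
\qquad
K=L^{3m}.
\end{equation}
Take a path, called the \emph{spine}, from \(u_1\) to \(u_{m+1}\). Mark vertices
\(u_1,\ldots,u_{m+1}\) along it so that \(u_i\) and \(u_{i+1}\) are at distance
\(\ell_i\). Attach \(N\) leaves to each of \(u_1,\ldots,u_m\). Finally, add \(K-1\)
new vertices that form a clique of order \(K\) together with \(u_{m+1}\). Call the
resulting graph \(\Gamma_{m,L}\).

The shrinking segments draw the walk toward the clique. The clique holds it for
a long time, as in the lollipop graphs of Brightwell and Winkler~\cite{bw}, but
it contains a negligible fraction of the vertices. A player can thus be attacked
in two ways. Her opponent can start just ahead of her and take the leaves in
front, or start at \(u_1\) and take the leaves behind.

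In this subsection \(m\) is fixed and \(L\to\infty\). All error terms are uniform
in the vertices involved, and ``with high probability'' means with probability
\(1-o(1)\). We have
\begin{equation}\label{eq:size}
n=mN+K+\sum_{i=1}^m\ell_i=(1+o(1))\,mN.
\end{equation}
For \(i\leq m\), the vertices of \emph{level} \(i\) are \(u_i\), its leaves, and the
spine vertices strictly between \(u_i\) and \(u_{i+1}\). The clique is level
\(m+1\).

\begin{lemma}[Three races]\label{lem:races}
Let \(a\) have level \(i\), let \(1\leq j\leq m+1\), and let \(z\) be a leaf attached
to \(u_h\), where \(1\leq h\leq m\). Then
\begin{equation}\label{eq:races}
q_z(u_j,a)\geq
\begin{cases}
\frac12-o(1),&h<\min\{i,j\},\\
1-o(1),&j\leq h<i,\\
1-o(1),&i+2\leq j\leq h.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
We use two standard facts about the walk on a finite tree. Hitting
probabilities along a path obey the gambler's-ruin formula, regardless of the
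branches attached to that path~\cite{ds}. The expected commute time between two
vertices is twice the number of edges times their distance~\cite{chandra}.
Until it reaches \(u_{m+1}\), a walk started outside the clique is a walk on the
tree obtained by deleting the other clique vertices. For \(j\leq m\), the distance
from \(u_j\) to \(u_{m+1}\) lies between \(\ell_j\) and \(2\ell_j\). Put
\[
t_j=N\ell_j\sqrt L\qquad(1\leq j\leq m).
\]

\emph{Direction of travel.} If \(h<i\), then
\begin{equation}\label{eq:drift}
\Prob_a(\tau_{u_h}<\tau_{u_{m+1}})\leq\frac2L.
\end{equation}
Indeed, for \(i\leq m\) gambler's ruin bounds this probability by
\(2\ell_i/\ell_h\), and for \(i=m+1\) it is zero.

\emph{Leaves in front are found quickly.} Let \(j\leq h\). The walk from \(u_j\)
visits \(u_h\) before \(u_{m+1}\). From \(u_h\), it reaches \(z\) before \(u_{m+1}\)
with probability at least \(L/(L+1)\). The commute-time formula gives
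\(\E_{u_j}\tau_{u_{m+1}}\leq4n\ell_j=o(t_j)\). By Markov's inequality,
\begin{equation}\label{eq:fast}
\Prob_{u_j}(\tau_z\leq t_j)=1-o(1)\qquad(j\leq h).
\end{equation}

\emph{A trailing walker is delayed.} Let \(h\geq i+2\). On its way to \(z\), the
walk from \(a\) must visit \(u_{i+1}\) and later \(u_{i+2}\). After each departure
from \(u_{i+1}\), it reaches \(u_{i+2}\) before returning with probability
\(1/((N+2)\ell_{i+1})\). Its total time at \(u_{i+1}\) before it reaches
\(u_{i+2}\) is therefore exponential with mean
\((N+2)\ell_{i+1}\geq\sqrt L\,t_{i+2}\). Hence
\begin{equation}\label{eq:slow}
\Prob_a(\tau_z>t_{i+2})=1-o(1)\qquad(h\geq i+2).
\end{equation}

\emph{Leaves behind are found very late.} Let \(h<i\). By \eqref{eq:drift}, the
walk from \(a\) reaches \(u_{m+1}\) before \(z\) with high probability. The vertex
\(u_{m+1}\) has degree \(K\), so each departure from it follows the spine with
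probability \(1/K\). Every other departure begins a stay among the remaining
clique vertices, and that stay is exponential with mean \(K-1\). Condition on the
first departure entering the clique, an event of probability \(1-1/K\). The number
of stays before the first departure along the spine is then geometric with mean
\(K\), and their total duration is exponential with mean \(K(K-1)\). Since
\(K(K-1)\geq L^{6m}/2\) and \(t_1=L^{5m+1/2}\),
\begin{equation}\label{eq:trapped}
\Prob_a(\tau_z>t_1)=1-o(1)\qquad(h<i).
\end{equation}

The numbers \(t_j\) decrease in \(j\). The second case of \eqref{eq:races} thus
follows from \eqref{eq:fast} and \eqref{eq:trapped}, and the third from
\eqref{eq:fast} and \eqref{eq:slow}.

For the first case, \eqref{eq:half} gives
\(q_z(u_j,a)\geq\frac12\Prob_a(\tau_{u_j}\leq\tau_z)\). If \(h<j\leq i\), every
path from \(a\) to \(z\) contains \(u_j\), so this probability is one. If \(h<i<j\),
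every path from \(a\) to \(u_{m+1}\) contains \(u_j\), so the probability is
\(1-o(1)\) by \eqref{eq:drift}.
\end{proof}

Assign to a vertex \(a\) of level \(i\) the position \(x(a)=(i-1)/m\in[0,1]\), and
define
\begin{equation}\label{eq:Phi}
\Phi(y,x)=
\begin{cases}
1-y+\dfrac x2,&x\leq y,\\[6pt]
x-\dfrac y2,&x>y.
\end{cases}
\end{equation}
The next lemma shows that a reply placed just beyond position \(y\) earns
essentially at least \(\Phi(y,x)\) against a start at position \(x\).

\begin{lemma}[Available replies]\label{lem:replies}
For each \(y\in\{0,1/m,\ldots,1\}\) there is a vertex \(b_y\) such that, for all
vertices \(a\) of \(\Gamma_{m,L}\),
\begin{equation}\label{eq:replies}
\frac{U(b_y,a)}n\geq\Phi(y,x(a))-\frac2m-o(1).
\end{equation}
Also, for all \(a\),
\begin{equation}\label{eq:top}
\frac{U(u_1,a)}n\geq x(a)-o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let \(a\) have level \(i\), and write \(x=x(a)\) and \(y_j=(j-1)/m\). Sum
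\eqref{eq:races} over the leaves and use \eqref{eq:size}. This gives
\begin{equation}\label{eq:hub-payoff}
\frac{U(u_j,a)}n+o(1)\geq
\begin{cases}
x-y_j/2,&j\leq i+1,\\
1-y_j+x/2,&j\geq i+2.
\end{cases}
\end{equation}
Here the count is \(y_j/2+(x-y_j)\) when \(j\leq i\). When \(j=i+1\) it is \(x/2\),
which exceeds \(x-y_j/2\). The case \(j=1\) is \eqref{eq:top}.

If \(y=y_j\) with \(j\leq m-1\), take \(b_y=u_{j+2}\). The conditions \(x\leq y\) and
\(x>y\) are equivalent to \(j+2\geq i+2\) and \(j+2\leq i+1\), respectively. Since
\(y_{j+2}=y+2/m\), inequality \eqref{eq:hub-payoff} gives \eqref{eq:replies}.

If \(y\geq1-1/m\), take \(b_y=u_{m+1}\). The first case of \eqref{eq:races} gives
\(U(b_y,a)/n\geq x/2-o(1)\), and both lines of \eqref{eq:Phi} are at most
\(x/2+1/m\).
\end{proof}

\subsection{Finitely supported strategies in a game of timing}

The kernel \(\Phi\) jumps across the diagonal, as in the classical games of
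timing~\cite{karlin}. Each atom of a strategy therefore offers a gain to a
reply placed just beyond it.

\begin{lemma}[Loss with \(k\) atoms]\label{lem:timing}
Let \(0\leq x_1<\cdots<x_r\leq1\), where \(r\leq k\), and let \(w_1,\ldots,w_r\) be
positive weights with sum one. Put
\[
\bar x=\sum_{t=1}^r w_tx_t,
\qquad
\phi_s=\sum_{t=1}^r w_t\,\Phi(x_s,x_t).
\]
Then
\begin{equation}\label{eq:timing}
\max\{\bar x,\phi_1,\ldots,\phi_r\}\geq\frac1{\Pi_k}\geq\frac12+\frac1{6k}.
\end{equation}
\end{lemma}

\begin{proof}
Let \(v\) be the maximum in \eqref{eq:timing}, and set \(c=2v-\bar x\geq0\). For
\(0\leq s\leq r\), define
\[
C_s=1+\sum_{t\leq s}w_t,
\qquad
R_s=\sum_{t>s}w_t(1-x_t).
\]
By \eqref{eq:Phi}, for \(1\leq s\leq r\),
\begin{align*}
2\phi_s
&=\sum_{t\leq s}w_t(2-2x_s+x_t)+\sum_{t>s}w_t(2x_t-x_s)\\
&=2(C_s-1)(1-x_s)+\bar x+\sum_{t>s}w_t(x_t-x_s)\\
&=C_s(1-x_s)+\bar x-R_s.
\end{align*}
Since \(\phi_s\leq v\), it follows that \(C_s(1-x_s)\leq c+R_s\). With
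\(\theta_s=C_{s-1}/C_s\), we obtain
\begin{equation}\label{eq:recursion}
c+R_{s-1}=c+R_s+w_s(1-x_s)\leq(c+R_s)(2-\theta_s).
\end{equation}

Put \(\theta_s=1\) for \(r<s\leq k\). Then \(\prod_{s=1}^k\theta_s=C_0/C_r=1/2\).
Two applications of the arithmetic--geometric mean inequality give
\[
\prod_{s=1}^k(2-\theta_s)
\leq\left(2-\frac1k\sum_{s=1}^k\theta_s\right)^k\leq\Pi_k.
\]
As \(R_0=1-\bar x\) and \(R_r=0\), iterating \eqref{eq:recursion} yields
\(c+1-\bar x\leq c\,\Pi_k\).

With \(\delta=1-2^{-1/k}\), we have
\begin{equation}\label{eq:Pi-delta}
\Pi_k=(1+\delta)^k=2(1-\delta^2)^k\leq2.
\end{equation}
Using \(\bar x\leq v\), we conclude that
\[
1\leq c(\Pi_k-1)+\bar x
=2v(\Pi_k-1)+\bar x(2-\Pi_k)\leq v\,\Pi_k.
\]
This is the first inequality in \eqref{eq:timing}.

For \(k=1\), the second inequality is the identity \(1/\Pi_1=2/3\). For \(k\geq2\),
concavity of \(t\mapsto1-2^{-t}\) gives \(k\delta\geq2-\sqrt2\), and
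\((2-\sqrt2)^2>1/3\). Hence \eqref{eq:Pi-delta} gives
\[
\frac1{\Pi_k}\geq\frac{1+k\delta^2}2>\frac12+\frac1{6k}.\qedhere
\]
\end{proof}

\subsection{Completion of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We use \(\Gamma_{m,L}\), choosing first \(m\) and then \(L\) sufficiently large.

(i) Let \(\mu\) be supported on at most \(k\) vertices. Its image under
\(a\mapsto x(a)\) has atoms \(x_1<\cdots<x_r\) in \(\{0,1/m,\ldots,1\}\), with
\(r\leq k\). Average \eqref{eq:replies} and \eqref{eq:top} over \(\mu\) and apply
Lemma~\ref{lem:timing}. One of the replies \(u_1,b_{x_1},\ldots,b_{x_r}\) earns at
least
\[
\left(\frac1{\Pi_k}-\frac2m-o(1)\right)n
\]
against \(\mu\). The error term is independent of \(\mu\) and \(k\). Now use
\eqref{eq:skew} and the second inequality in \eqref{eq:timing}.

(ii) Since \(\Phi(x,x)=1-x/2\), the replies \(u_1\) and \(b_{x(a)}\) give
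\[
\frac{g(a)}n\leq\min\left\{1-x(a),\frac{x(a)}2\right\}+\frac2m+o(1).
\]
Each of the levels \(1,\ldots,m\) contains a fraction \(1/m+o(1)\) of the vertices.
Up to \(o(1)\), the average of the displayed minimum is therefore a Riemann sum.
As \(m\to\infty\), this sum converges to
\[
\int_0^1\min\left\{1-x,\frac x2\right\}dx=\frac16.
\]

(iii) Let \(a\) have level \(i\), and take \(b=u_1\) and
\(b'=u_{\min\{i+2,m+1\}}\). By Lemma~\ref{lem:races}, the walker from \(a\) loses
a given leaf of level \(h<i\) to \(b\) with high probability. It likewise loses a
given leaf of level \(h\geq i+2\) to \(b'\). Its expected share is thus at most
\(2/m+o(1)\).
\end{proof}

\begin{corollary}[Sharp order of approximate support]\label{cor:order}
For \(0<\varepsilon<1/2\), let \(k(\varepsilon)\) be the least integer \(k\) such
that every finite connected graph has an \(\varepsilon\)-optimal strategy on at
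most \(k\) vertices. Then
\[
\frac1{6\varepsilon}\leq k(\varepsilon)<\frac1\varepsilon.
\]
\end{corollary}

\begin{proof}
The integer \(k=\lceil1/\varepsilon\rceil-1\) satisfies \(k<1/\varepsilon\) and
\(1/(k+1)\leq\varepsilon\). If \(k\leq n\), apply Theorem~\ref{thm:sparse}. If
\(k>n\), an optimal strategy already uses fewer than \(k\) vertices. This proves
the upper bound.

If \(1\leq k<1/(6\varepsilon)\), choose \(0<\eta<1/(6k)-\varepsilon\). By
Theorem~\ref{thm:example}(i), some graph has no \(\varepsilon\)-optimal strategy
on at most \(k\) vertices.
\end{proof}

\end{document}
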